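# Refunding the termination cost of spatially coupled mean-field models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling lets iterative algorithms work down to a first order transition, but a chain of $L$ blocks needs a seed whose cost is of order $1/L$. We ask whether this cost can be recovered once the seed has done its work. We allow blocks of very unequal size, place some of them on the wrong side of the transition, and study the state evolution, that is, the limit of infinitely large blocks. For Curie-Weiss models at any fixed coupling $J>1$, we construct a ring around which the wave propagates although the average field and the free energy difference between the phases are at most $e^{-c\sqrt L}$. For erasure codes with $k\ge3$ checks per bit and Poisson check degrees, we find the optimal exponents over all block geometries. The least excess redundancy with $L$ blocks lies between $cL^{-2}$ and $CL^{-2}\ln^3L$, and the least number of parallel iterations at excess redundancy $\Delta$ is of order $\Delta^{-3/2}$. In both models the cost is at least $c/L$ if no block is on the wrong side of the transition.

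## I. Introduction

In many inference problems the correct solution is the equilibrium state of a mean-field model, while iterative algorithms remain trapped in a metastable state. Spatial coupling removes the trap [1–3]. Copies of the model are placed along a chain, a few of them are made easy, and the solution spreads from this seed as a wave. We shall work with two examples.

*Curie-Weiss chains.* The blocks are Curie-Weiss (C-W) ferromagnets, and the resource is the magnetic field [4]. Caltagirone, Franz, Morris and Zdeborová [5] computed the speed of the wave and optimized the *termination cost*, the contribution of the seed to the average field. For $L$ blocks this cost is proportional to $1/L$.

*Erasure codes.* The resource is the number of parity checks, and the termination cost is the rate loss. With Poisson check degrees, decoding is the peeling of a random hypergraph, which also underlies several hashing data structures. The overhead of the coupled construction is again inversely proportional to its length [6].

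Much effort has gone into reducing this loss, through weaker or better placed seeds [7–10], non-uniform interactions [11], and a two-level allocation of transmission energy [12]. Recently Kasai [13] proved that a bounded seed suffices in every dimension, so that the loss is inversely proportional to the number of blocks there too. We know of no scheme that improves on this order. The loss also affects the running time. A total cost $\Delta$ calls for a length of order $1/\Delta$, and the speed is linear in the bulk field [5,14], so one expects order $\Delta^{-2}$ iterations.

Does the termination cost have to be lost? The seed pays for an interface, whose free energy is thrown away when the wave reaches the end of the chain. Suppose instead that the block size $\mu(x)$ first grows and then shrinks. An interface tends to reduce its area [15]. In the widening half it must therefore be pushed, by a field proportional to $\mu'/\mu$. In the narrowing half it can advance against a *negative* field, given by the same formula. The total cost is then proportional to $\int\mu\,(\mu'/\mu)\,dx=0$.

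This argument is only a first order heuristic, and our purpose is to find out how much of it survives. For the C-W model the cancellation can be pushed beyond all orders. Total cost $\Delta$ is reached with $O(\ln^2(1/\Delta))$ blocks and $O(\Delta^{-1}\ln(1/\Delta))$ iterations. For the code a second order term remains, and we prove that no geometry removes it. All statements concern the state evolution. Our block sizes range over a factor of order $\Delta^{-4}$, and we make no claim about finite systems.

Keeping the dynamics marginal at every stage is the principle behind matched irregular codes [16]. Here the degree of the bits is fixed, and the matching is between the geometry and the field. From earlier work we also take the existence of fronts [17,18], potential functions [19], comparison with a moving front [20], and the Fourier cutoff used for exponentially accurate averaging (cf. [21]).

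Section II defines the models and states the results, and Section III describes the tapered ring. Section IV constructs its field in the continuous limit. Section V returns to finitely many blocks and evaluates the speed and the cost. Section VI proves the lower bounds, and Section VII concludes.

## II. Spatially coupled models with unequal blocks

Throughout, $c$ and $C$ denote positive constants that depend only on $J$ or $k$, and on the accuracy $\eta$ when it appears.

### A. The Curie-Weiss model

Fix $J>1$. A *design* consists of block fractions $\mu_z>0$ with $\sum_z\mu_z=1$, real fields $h_z$, and a stochastic $L\times L$ matrix $A$ with $\mu_zA_{zz'}=\mu_{z'}A_{z'z}$. In a system of $N$ spins, two spins in blocks $z$ and $z'$ have the symmetric coupling $JA_{zz'}/(N\mu_{z'})$. Every spin thus feels a total coupling $J$. Equal blocks and a translation invariant $A$ give the chain of [4,5], closed into a ring.

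The state evolution and the free energy are

$$m_z^{t+1}=\tanh\big(J(Am^t)_z+h_z\big),\qquad m_z^0=-1,\tag{1}$$

$$F(m)=\sum_z\mu_z\Big[I(m_z)-\frac J2m_z(Am)_z-h_zm_z\Big],$$

where $I(m)=\int_0^m\operatorname{atanh}$. The single-block potential $\Phi(m)=I(m)-Jm^2/2$ has its minima at $m^+>0$ and $m^-=-m^+$. A design *succeeds* if all $m_z^t$ eventually become positive.

### B. The erasure code

Fix $k\ge3$. There are $N$ erased bits, and block $z$ contains $\nu_zN$ checks, with $\nu_z>0$. Each bit independently draws $k$ blocks from an arbitrary law $\Omega(z_1,\dots,z_k)$, and joins a uniformly chosen check in each. We may take $\Omega$ symmetric. We call its marginal $\mu_z$ and discard blocks with $\mu_z=0$.

Put $E(p)=\sum\Omega(z_1,\dots,z_k)\,p_{z_1}\cdots p_{z_k}$. The erasure probabilities of the messages leaving the checks obey

$$p_z^{t+1}=(\mathcal Tp^t)_z:=1-\exp\big(-\partial_zE(p^t)/\nu_z\big),\qquad p_z^0=1.\tag{2}$$

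A design *succeeds* if $p^t\to0$. Define

$$S(p)=p+(1-p)\ln(1-p),\qquad r^*=\max_{0<p\le1}\frac{p^k}{S(p)},\qquad V(p)=r^*S(p)-p^k\ge0.$$

The number $r^*$ is the redundancy approached by long uniform chains [6]. For $k=3$, $1/r^*\approx0.9179$. The role of the field is played by the local excess redundancy

$$h_z=\nu_z/\mu_z-r^*.$$

Let $p^*>0$ be a zero of $V$. Since $V'(1^-)=+\infty$, we have $p^*<1$ and $V'(p^*)=0$. The function $V'(p)/p^{k-1}=r^*\sum_{j\ge1}p^{j-k+1}/j-k$ is strictly convex. By Rolle's theorem it therefore has exactly two zeros, both simple, and $p^*$ is the larger. Consequently $V$ vanishes only at $0$ and $p^*$. At $h=0$ the uncoupled recursion has three fixed points, and its slope at the extreme ones, $0$ and $p^*$, is less than one.

### C. Cost and results

In both models we put

$$\mathcal C=\sum_z\mu_zh_z,\qquad B=\sum_z\mu_z|h_z|.$$

The cost $\mathcal C$ is the whole average field $h_{\rm avg}$ of [5], seed and bulk together. For the code it equals $\sum_z\nu_z-r^*$.

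**Theorem 1.** *Fix $J>1$ and $0<\eta<m^+$. For every sufficiently small $\Delta>0$ there is a C-W design on a ring of $L\le C\ln^2(1/\Delta)$ blocks with the following properties.*

*(a) $|\mathcal C|\le\Delta$, and $|F(\tilde m)-F(m)|\le\Delta$ for every profile $m$, where $\tilde m_z=-m_{-z}$.*

*(b) $|h_z|\le C$ everywhere, and $|h_z|\le\eta$ outside a seed that holds at most a fraction $\Delta$ of the spins.*

*(c) $m_z^t\ge m^+-\eta$ for all $z$ and all $t\ge C\Delta^{-1}\ln(1/\Delta)$.*

The second half of (a) is included because a small average of a signed field need not place the system near its transition. It says that the final state has a negatively magnetized competitor with the same free energy, up to $\Delta\le e^{-c\sqrt L}$.

**Theorem 2.** *Fix $k\ge3$ and $\eta>0$. For every sufficiently small $\Delta>0$ there is a successful code design with $\mathcal C\le\Delta$ and $L\le C\Delta^{-1/2}\ln^{3/2}(1/\Delta)$, in which $\max_zp_z^t\le\eta$ for all $t\ge C\Delta^{-3/2}$.*

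**Theorem 3.** *Every successful design with $L$ blocks satisfies the following bounds.*

*(a) In either model $B\ge c/L$. In particular $\mathcal C\ge c/L$ if all $h_z\ge0$.*

*(b) For the code, $\mathcal C\ge c/L^2$.*

*(c) For the code, if $\mathcal C\le c$ and $\sum_z\mu_zp_z^T\le p^*/2$, then $T\ge c\,\mathcal C^{-3/2}$.*

Part (c) does not involve $L$. The exponent $3/2$ is therefore optimal however many blocks are used.

## III. The tapered ring

Let $g$ be the standard Gaussian density, and let $g_w$ be its restriction to $|x|\le\sqrt w$. For small $\kappa,\varepsilon>0$ define

$$a(x)=\exp\Big(-\frac\kappa\varepsilon\cos\varepsilon x\Big),\qquad x_z=\frac zw,\qquad\theta_z=\varepsilon x_z,\qquad L=\frac{2\pi w}\varepsilon .$$

Here $w$ is a real number chosen so that $L$ is an integer. For $z,z'\in\mathbb Z$ set

$$\Gamma_{zz'}=g_w(x_z-x_{z'})\,a(x_z)\,a(x_{z'}),\qquad\mu_z\propto\sum_{z'}\Gamma_{zz'},\qquad K_{zz'}=\frac{\Gamma_{zz'}}{\sum_y\Gamma_{zy}}.$$

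We identify profiles on the ring with $L$-periodic sequences, and normalize $\mu$ over one period. The matrix $K$ is stochastic, reversible with respect to $\mu$, and has range at most $w^{3/2}$. Both $K$ and $\mu$ are invariant under $z\mapsto-z$. The ring is thinnest at $\theta=0$ and thickest at $\theta=\pi$.

For the C-W model take $A=K^2$. For the code take $\Omega(z_1,\dots,z_k)=\sum_y\mu_y\prod_iK_{yz_i}$, whose marginal is $\mu$, and write $m=1-p$. Both (1) and (2) then become

$$m^{t+1}=f\big(K\psi(Km^t),h\big),\qquad m^0=m_b,\tag{3}$$

with the following data.

| | $\psi(y)$ | $f(y,h)$ | $m_b$ | stable states |
|---|---|---|---|---|
| C-W | $y$ | $\tanh(Jy+h)$ | $-1$ | $m^-,\ m^+$ |
| Code | $1-(1-y)^{k-1}$ | $e^{-k(1-y)/(r^*+h)}$ | $0$ | $m^-=1-p^*,\ m^+=1$ |

On profiles with values in $[m_b,1]$, the update is nondecreasing in both $m$ and $h$. The field will be

$$h_z=H(\theta_z)+h_{\rm seed}\,\mathbf 1\{0\le z\le2w^{3/2}\},\qquad0\le z<L.\tag{4}$$

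The main task is to choose the periodic function $H$.

## IV. Continuous limit

Let $G$ denote convolution with $g$. The continuous version of $K$ is $\mathcal Ku=G(au)/Ga$. The constants in the lemmas below do not depend on $\kappa$, $\varepsilon$ or $w$.

### A. The front of the uniform chain

We need a nonincreasing solution of

$$Q=f\big(G\psi(GQ),0\big),\qquad Q(-\infty)=m^+,\qquad Q(+\infty)=m^-.\tag{5}$$

For the code we use the zero-gap case of Theorem 1 of [18]. It concerns two nondecreasing maps $h_f,h_g$ of $[0,1]$, coupled through an even, positive probability density of bounded variation. Suppose that the potential $\int_0^v(h_f^{-1}-h_g)$ vanishes at $v=1$, and is strictly positive at the intermediate fixed points, of which there is at least one. Then the coupled recursion on $\mathbb R$ has a monotone fixed point with limits $0$ and $1$. We apply this to $h_g(p)=p^{k-1}$ and $h_f(u)=1-e^{-ku/r^*}$, rescaled from $0\le p\le p^*$. The potential is a positive multiple of $V$, so the hypotheses hold.

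For the C-W model we need $Q$ to be odd, as in [17]. On odd functions the map $u\mapsto\tanh(JG^2u)$ preserves the order of the restrictions to $x<0$. Its iterates from $-m^+\operatorname{sgn}x$ are odd and nonincreasing in $x$, and they decrease with time on $x<0$. Choose $q>0$ with $Je^{-q^2}>1$, and let $\varphi$ be the odd function equal to $s(-\sin qx)_+$ on $x<0$. Comparison with $0$ and with $-s\sin qx$ gives $G^2\varphi\ge e^{-q^2}\varphi$ there. For small $s>0$ the iterates therefore stay above $\varphi$ on $x<0$. Their limit is nonzero, and is an odd solution of (5).

Put $Y=G\psi(GQ)$ and

$$b_0=f_h(Y,0),\qquad b_1=\psi'(GQ),\qquad b_2=f_y(Y,0),\qquad P\phi=b_2\,G(b_1G\phi).$$

The $b_i$ are positive and bounded. The front is smooth with bounded derivatives, $Q'=b_2Y'<0$, and $PQ'=Q'$. Define the average

$$\langle\phi\rangle=\int Y'\phi\,dx\Big/\int Y'\,dx .$$

Since $G$ is symmetric and $G(b_1GQ')=Y'$, we have $\langle P\phi\rangle=\langle\phi\rangle$.

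For $i=0,1$, let $X_i$ be the space of continuous functions with finite norm $|\phi|_i=\sup_x|\phi(x)|/(1+|x|)^i$.

**Lemma 1.** *The average $\langle\cdot\rangle$ is bounded on $X_0$ and $X_1$. For $\phi\in X_i$, the equations $v-Pv=\phi-\langle\phi\rangle$ and $\langle v\rangle=0$ have a unique solution $v=\mathcal R\phi$ in $X_i$. The operator $\mathcal R$ is bounded on both spaces.*

*Proof.* The limits of $P1$ at infinity are the slopes of the uncoupled recursion at $m^\pm$. Hence $P1\le\vartheta<1$ outside a compact set. The functions $\phi_n=\min(1+|x|,n)$ are 1-Lipschitz, so $P\phi_n\le\vartheta\phi_n+C$ uniformly in $n$. Averaging and letting $n\to\infty$ gives $\langle1+|x|\rangle<\infty$.

Let $0\le\chi\le1$ be continuous, compactly supported, and equal to one on a large interval. By the same inequalities, $(1-\chi)P$ has norm less than one on each $X_i$. The operator $\chi P$ is compact by the Arzelà–Ascoli theorem. Thus $1-P$ is Fredholm of index zero.

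Suppose $v=Pv$ is real. Then $|v|\le P|v|$, and both sides have the same average, so they are equal. Since $P$ has a strictly positive kernel, $v$ has constant sign, and it vanishes either everywhere or nowhere. Applying this to $v-v(0)Q'/Q'(0)$ shows that the null space is spanned by $Q'$. The range therefore has codimension one, and is the kernel of $\langle\cdot\rangle$. Finally, $\langle Q'\rangle\ne0$. ∎

### B. A front with a prescribed drive at every position

In the tapered ring the shape of the front depends on its position $\xi$, through the angle $\theta=\varepsilon\xi$. We solve for all positions at once, in the Banach algebra $\mathcal B$ of functions

$$v(x,\theta)=\sum_{j\in\mathbb Z}v_j(x)e^{ij\theta},\qquad\|v\|=\sum_je^{|j|}\,|v_j|_0<\infty .$$

Functions of $\theta$ alone carry the same norm. The function $\tilde H(x,\theta)=H(\theta+\varepsilon x)$ satisfies $\|\tilde H\|=\|H\|$.

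**Lemma 2.** *There are $\kappa_0,\omega\in(0,1]$ with the following property. Let $\kappa\le\kappa_0$ and $\varepsilon\le\omega$. Let $\delta(\theta)$ be a real trigonometric polynomial of degree at most one, with $\|\delta\|\le\kappa$. Then there are real $v(x,\theta)$, $H(\theta)$ and $\lambda(\theta)$, of norm at most $C\kappa$, such that*

$$u_\xi(x)=Q(x-\xi)+v(x-\xi,\varepsilon\xi)$$

*satisfies, for all real $x$ and $\xi$,*

$$f\big(\mathcal K\psi(\mathcal Ku_\xi)(x),H(\varepsilon x)\big)=u_\xi(x)+\lambda(\varepsilon\xi),\qquad\sup|\lambda-\delta|\le e^{-\omega/\varepsilon}.\tag{6}$$

*Proof.* In the frame centered at $\xi$, the operator $\mathcal K$ becomes

$$\tilde K\phi(x,\theta)=\frac{\int g(r)W_r\,\phi(x+r,\theta)\,dr}{\int g(r)W_r\,dr},\qquad W_r=\exp\Big(\kappa\int_0^r\sin(\theta+\varepsilon x+\varepsilon s)\,ds\Big).$$

The exponent has norm at most $3\kappa|r|$, so $\|W_r-1\|\le e^{3\kappa|r|}-1$. Hence $\tilde K-G$ has operator norm at most $C\kappa$ on $\mathcal B$.

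Define

$$\mathcal N(v,H)=f\big(\tilde K\psi(\tilde K(Q+v)),\tilde H\big)-Q-Pv-b_0\tilde H .$$

The Taylor series of $\psi$ about $GQ(x)$ and of $f$ about $(Y(x),0)$ obey Cauchy bounds uniformly in $x$. They therefore define analytic maps on a ball of $\mathcal B$ of fixed radius. We have subtracted the value and the derivative that correspond to $\tilde K=G$ and $(v,H)=0$. It follows that $\|\mathcal N(0,0)\|\le C\kappa$, and that $\mathcal N$ has Lipschitz constant $C(\kappa+s)$ on any small ball $\|v\|+\|H\|\le s$.

The map $M:H\mapsto\langle b_0\tilde H\rangle$ multiplies the $j$th Fourier coefficient by $\langle b_0e^{ij\varepsilon x}\rangle$. These multipliers tend to zero, so we invert $M$ only on low modes. Choose $\omega$ so that $|\langle b_0e^{iqx}\rangle|\ge\langle b_0\rangle/2$ for $|q|\le\omega$. Let $\Pi$ be the projection on the modes $|j|\le\omega/\varepsilon$. Then $M^{-1}\Pi$ is bounded uniformly in $\varepsilon$.

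Consider the map $(v,H)\mapsto(v_{\rm new},H_{\rm new})$ given by

$$H_{\rm new}=M^{-1}\Pi\big(\delta-\langle\mathcal N(v,H)\rangle\big),\qquad v_{\rm new}=\mathcal R\big(b_0\tilde H_{\rm new}+\mathcal N(v,H)\big),\tag{7}$$

where $\mathcal R$ acts on each Fourier coefficient. It sends the origin to a point of norm at most $C_1\kappa$. For small $\kappa_0$ its Lipschitz constant on the ball of radius $2C_1\kappa$ is at most $1/2$. It thus has a unique fixed point in this ball. The fixed point is real, and is a uniformly Lipschitz function of $\delta$.

By Lemma 1, the identity in (6) holds with

$$\lambda=\langle b_0\tilde H+\mathcal N\rangle=\delta+(1-\Pi)\langle\mathcal N\rangle .$$

The last term contains only modes $|j|>\omega/\varepsilon$, and has norm at most $C\kappa\le1$. For real $\theta$ it is therefore bounded by $e^{-\omega/\varepsilon}$. ∎

### C. The shape of the field

**Lemma 3.** *For small enough $\kappa_0$, the field constructed in Lemma 2 has the following properties.*

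*(a) For the C-W model with constant $\delta$, we have $|H(\theta)+H(-\theta)|\le C|\delta|$.*

*(b) For either model, with $\gamma=-2\langle Q'\rangle/\langle b_0\rangle>0$,*

$$|H(\theta)-\gamma\kappa\sin\theta|\le C\big(\kappa^2\sin^2\theta+\kappa\varepsilon+|\lambda(\theta)|\big).$$

*Proof.* (a) Here $Q$, $\psi$ and $f$ are odd, while $g$, $a$, $Y'$ and the $b_i$ are even. The system (7) is therefore invariant under

$$(v,H,\delta)\mapsto\big(-v(-x,-\theta),\,-H(-\theta),\,-\delta\big).$$

By uniqueness, $-H(-\theta)$ is the field belonging to $-\delta$. The Lipschitz dependence on $\delta$ gives the claim.

(b) Fix $\theta$. Put $\beta=\kappa\sin\theta$ and $h=H(\theta)$, and write $v$ for $v(\cdot,\theta)$, so that $\langle v\rangle=0$. We have

$$|W_r-e^{\beta r}|\le\kappa\varepsilon|r|(|x|+|r|)\,e^{\kappa|r|}.$$

An exponentially tilted Gaussian is a shifted Gaussian. With $G_\beta\phi=(G\phi)(\cdot+\beta)$, this gives $|\tilde K\phi-G_\beta\phi|_1\le C\kappa\varepsilon|\phi|_0$. Also $|\tilde H-h|_1\le C\kappa\varepsilon$. Since $G_\beta$ is bounded on $X_1$, Eq. (6) yields

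$$v-Pv=b_0h+N_\beta(v,h)-\lambda(\theta)+O(\kappa\varepsilon)\quad\text{in }X_1,\tag{8}$$

where $N_\beta(v,h)=f(G_\beta\psi(G_\beta(Q+v)),h)-Q-Pv-b_0h$.

The operator $G_\beta-G$ has norm $O(|\beta|)$ on both spaces $X_i$. By differentiation, $N_\beta$ has Lipschitz constant $C(|\beta|+s)$, in either norm, on the set $|v|_0+|h|\le s$. Moreover $N_\beta(0,0)=Q(\cdot+2\beta)-Q=2\beta Q'+O(\beta^2)$ in $X_0$.

Now take $\bar h=\gamma\beta$ and $\bar v=\beta\,\mathcal R(\gamma b_0+2Q')$. Because $\langle\gamma b_0+2Q'\rangle=0$,

$$\bar v-P\bar v=b_0\bar h+2\beta Q'=b_0\bar h+N_\beta(\bar v,\bar h)+O(\beta^2).$$

Subtract this from (8), and set $D=|v-\bar v|_1+|h-\bar h|$. We obtain

$$(1-P)(v-\bar v)=b_0(h-\bar h)+Z,\qquad|Z|_1\le C\big(\kappa D+\beta^2+\kappa\varepsilon+|\lambda(\theta)|\big).$$

Averaging gives $|h-\bar h|\le C|Z|_1$. Lemma 1 then gives $D\le C|Z|_1$. For small $\kappa$ the term $C\kappa D$ can be absorbed on the left. ∎

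## V. Propagation and termination cost

We prove Theorems 1 and 2 with $C\Delta$ in place of $\Delta$ in the upper bounds on costs. Rescaling $\Delta$ then gives the stated form. Put

$$\Lambda=\ln(1/\Delta),\qquad\varepsilon=\kappa/\Lambda,\qquad C_0\Lambda\le w\le C_0\Lambda+1,$$

with $C_0$ a large constant, and choose the remaining parameters as follows.

| | $\kappa$ | $\delta(\theta)$ | $h_{\rm seed}$ |
|---|---|---|---|
| C-W | small constant | $\Delta$ | large constant |
| Code | $\sqrt{\Delta\Lambda}$ | $\Delta+\kappa^2(1+\cos\theta)$ | $2k/\Delta$ |

For small $\Delta$, Lemmas 2 and 3 apply. We may assume $\kappa\le\omega/2$, so that $e^{-\omega/\varepsilon}\le\Delta^2$. The number of blocks is of order $\Lambda^2/\kappa$, as both theorems require. The angular width of the seed is at most $2\varepsilon\sqrt w$, which tends to zero. For the code $\kappa\varepsilon=\Delta$, and the second term of $\delta$ hurries the front through the thin blocks, where field is cheap.

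The profiles $u_\xi$ take their values in $[m_b,1-\Delta/2]$. This follows from $\|v\|\le C\kappa$, except for the upper bound in the case of the code. There, put $s=\sup_xu_\xi-1\le C\kappa$. Since $k\ge3$ we have $\psi(\mathcal Ku_\xi)\le1+s_+^2$, and (6) gives $s\le Cs_+^2-\Delta/2$. For small $\kappa$ this forces $s\le-\Delta/2$.

In both models, the choice of $h_{\rm seed}$ therefore ensures that

$$f(m_b,h_z)\ge\sup_{\xi,x}u_\xi(x)\quad\text{on the seed.}\tag{9}$$

### A. Finite $w$

Let $\Psi$ be the update (3) on $\mathbb Z$, with field $H(\theta_z)$ and no seed. We apply it to functions by sampling them at the points $x_z$.

**Lemma 4.** *For all $z,\xi,\xi'$,*

$$\Psi(u_\xi)_z\ge u_\xi(x_z)+\tfrac12\delta(\varepsilon\xi),\qquad|u_\xi-u_{\xi'}|_0\le C|\xi-\xi'|.$$

*Proof.* We have $e^{-\kappa|r|}\le a(x+r)/a(x)\le e^{\kappa|r|}$. Hence, for $|\phi|_0\le2$, the function $\mathcal K\phi=G(a\phi)/Ga$ extends analytically to a strip $|\operatorname{Im}x|\le\tau$, with $\tau$ a small constant. In this strip it differs by $O(\tau)$ from its value at $\operatorname{Re}x$, and $|H(\varepsilon x)|\le\|H\|$. By (6), both $u_\xi$ and $\psi(\mathcal Ku_\xi)$ are analytic and uniformly bounded in the strip. In particular $u_\xi$ is uniformly Lipschitz in $x$. Together with $|\partial_\theta v|\le\|v\|$, this proves the second assertion.

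Let $\phi$ be one of these two functions, or the constant $1$. For real $x$, the integrand $y\mapsto g(y-x)\phi(y)a(y)/a(x)$ is analytic in the strip and bounded there by $Ce^{-(\operatorname{Re}y-x)^2/4}$. By Poisson summation and a shift of contour [22], its Riemann sum of mesh $1/w$ differs from its integral by at most $Ce^{-2\pi\tau w}$. Replacing $g$ by $g_w$ changes the sum by at most $Ce^{-w/8}$.

The integral for $\phi=1$ is bounded below. Thus $|K\phi-\mathcal K\phi|\le Ce^{-cw}$ on the grid. Using this twice in (6), we get

$$\Psi(u_\xi)_z\ge u_\xi(x_z)+\delta(\varepsilon\xi)-\Delta^2-Ce^{-cw}.$$

Since $\delta\ge\Delta$, the first assertion follows when $C_0$ is large. ∎

### B. The travelling time

Say that a periodic profile $m$ *covers* $u$ if $m_z\ge u(x_z)$ for all $z\ge0$. For $0\le z\le2w^{3/2}$, the inequalities needed below follow from (9). For larger $z$, the update involves only sites $z'\ge0$, and is at least $\Psi$.

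*Starting the wave.* The uncoupled recursion has slope less than one at $m^-$. So there is $\sigma>0$ such that, for small $\kappa$, $\Psi$ is monotone and 1-Lipschitz in the supremum norm on profiles within $3\sigma$ of $m^-$.

At zero field, the uncoupled trajectory from $m_b$ converges to $m^-$. The profile $m^t$ dominates the uncoupled trajectory at field $-\|H\|$. For small $\kappa$ we thus have $m^{t_0}\ge m^--\sigma$ at a fixed time $t_0$.

Choose a constant $\xi_0<0$ such that $|u_{\xi_0}-m^-|\le\sigma$ on $x\ge0$. Then $m^{t_0}$ covers $u_{\xi_0}-2\sigma$. If $m^t$ covers $u_{\xi_0}-s$ with $0\le s\le2\sigma$, Lemma 4 shows that $m^{t+1}$ covers $u_{\xi_0}-(s-\Delta/2)_+$. After $O(1/\Delta)$ iterations the profile covers $u_{\xi_0}$.

*Moving the wave.* If $m^t$ covers $u_\xi$, Lemma 4 shows that $m^{t+1}$ covers $u_{\xi'}$, where

$$\xi'=\xi+c\,\delta(\varepsilon\xi).$$

During such a step $\delta(\varepsilon\xi)$ changes by at most a factor of two. Take $\kappa$ so small that $\|v\|+\|H\|\le\eta/2$. Once $\xi\ge2\pi/\varepsilon+C$, we have $u_\xi\ge m^+-\eta$ on the whole period $[0,2\pi/\varepsilon]$. Hence $m_z^t\ge m^+-\eta$ for all $z$ as soon as

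$$t\ge\frac C\Delta+\frac C\varepsilon\int_0^{2\pi}\frac{d\theta}{\delta(\theta)}.\tag{10}$$

For the C-W model the right-hand side is $O(\Lambda/\Delta)$. For the code, the integral equals

$$\frac{2\pi}{\sqrt{\Delta(\Delta+2\kappa^2)}}\le\frac{2\pi}{\kappa\sqrt\Delta},$$

and since $\kappa\varepsilon=\Delta$ the right-hand side is $O(\Delta^{-3/2})$. For the code we also have $\max_zp_z^{t+1}\le(2k/r^*)(\max_zp_z^t)^2$. We may assume that $\eta<r^*/2k$, and then $p^t\to0$.

### C. The cost

Up to constant factors, $\mu_z$ is proportional to $a(x_z)^2$, and hence to $e^{-2\Lambda(1+\cos\theta_z)}$. On the seed $\cos\theta_z\ge1/2$, so $\mu_z\le C\Delta^3$ there. In both models, the mass of the seed and the contribution of $h_{\rm seed}$ to $\mathcal C$ are $o(\Delta)$.

For the C-W model, Lemma 3(a) now gives $\sum_z\mu_z|h_z+h_{-z}|\le C\Delta$. By reflection symmetry,

$$\mathcal C=\frac12\sum_z\mu_z(h_z+h_{-z}),\qquad F(\tilde m)-F(m)=\sum_z\mu_z(h_z+h_{-z})\,m_z .$$

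Both are $O(\Delta)$. Part (b) follows from (4), and Theorem 1 is proved.

For the code, $\sin^2\theta\le2(1+\cos\theta)$ and $|\lambda|\le2\delta$. Lemma 3(b) thus reads

$$H(\theta)=\gamma\kappa\sin\theta+O\big(\Delta+\kappa^2(1+\cos\theta)\big).$$

The first term is odd, so it does not contribute to $\mathcal C$. This is the refund. Next, $1+\cos\theta$ is comparable to $(\theta-\pi)^2$ on $[0,2\pi]$, and the mesh $2\pi/L$ is much smaller than $\Lambda^{-1/2}$. Comparison with Gaussian integrals gives $\sum_z\mu_z(1+\cos\theta_z)\le C/\Lambda$. Therefore $\mathcal C\le C(\Delta+\kappa^2/\Lambda)\le C\Delta$, which proves Theorem 2. ∎

## VI. The part of the cost that cannot be refunded

We now prove Theorem 3, so the geometry is arbitrary. For the code we use the potential

$$U(p)=\sum_z\nu_zS(p_z)-E(p).$$

Every local minimum of $U$ on $[0,1]^L$ is a fixed point of (2). Indeed, $S'(1^-)=+\infty$ excludes $p_z=1$. At $p_z=0$ we have $\partial_zU=-\partial_zE\le0$, so this derivative must vanish too. By monotonicity, $p^t$ stays above every fixed point. A successful design therefore has no local minimum other than $0$, and $U\ge0$.

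The inequality of arithmetic and geometric means gives $E(p)\le\sum_z\mu_zp_z^k$. Since $0\le S\le1$,

$$U(p)\ge\sum_z\mu_zV(p_z)-B,\qquad U(p^*\mathbf 1)=S(p^*)\,\mathcal C\le\mathcal C\le B.\tag{11}$$

### A. The barrier

Choose a block $z_0$ with $\mu_{z_0}\ge1/L$. For the code, minimize $U$ subject to $p_{z_0}\ge p^*/2$. The constraint must be active, since otherwise the minimizer would be a nonzero local minimum. The profile $p^*\mathbf 1$ satisfies the constraint, so (11) gives $V(p^*/2)/L-B\le B$.

For the C-W model, minimize $F$ subject to $m_{z_0}\le0$. If the constraint were inactive, the minimizer would be a fixed point of (1) with $m_{z_0}<0$, and the trajectory would stay below it. So $m_{z_0}=0$. Using $\sum_z\mu_zm_z(Am)_z\le\sum_z\mu_zm_z^2$, we get

$$\Phi(m^+)+\frac{\Phi(0)-\Phi(m^+)}L-B\le F(m)\le F(m^-\mathbf 1)\le\Phi(m^+)+B.$$

This proves (a).

### B. The second order loss

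For the code, an uneven field lets the metastable state lower its potential, while the decoded state stays at $U=0$. To quantify this, write

$$U(p)=\Big[r^*\sum_z\mu_zS(p_z)-E(p)\Big]+\sum_z\mu_zh_zS(p_z),$$

and take $p_z=p^*-s\operatorname{sgn}h_z$, with $0\le s\le s_0=\frac12\min(p^*,1-p^*)$.

The bracket and its derivative in $s$ vanish at $s=0$, because $V(p^*)=V'(p^*)=0$. Its second derivative is bounded by a constant depending only on $k$. The last sum is at most $S(p^*)\mathcal C-S'(p^*-s_0)\,sB$. Hence

$$0\le U(p)\le S(p^*)\,\mathcal C-c\,sB+Cs^2 .$$

Optimizing over $s$ gives

$$\mathcal C\ge c\min(B,B^2).\tag{12}$$

Together with (a), this proves (b).

### C. The number of iterations

We combine (12) with a dissipation estimate of the kind used for slowly moving interfaces [23]. Let $\mathcal C$ be small, so that $B\le C\sqrt{\mathcal C}$. Define

$$\hat p^0=p^*\mathbf 1,\qquad\hat p^{t+1}=\min(\hat p^t,\mathcal T\hat p^t),\qquad d^t=\hat p^t-\hat p^{t+1}\ge0.$$

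By induction $\hat p^t\le p^t$. The derivatives of $E$ are nondecreasing, and $\partial_zE(\hat p^t)=\nu_zS'(\hat p_z^{t+1})$ wherever $d_z^t>0$. Thus

$$E(\hat p^t)-E(\hat p^{t+1})\le\sum_z\nu_zS'(\hat p_z^{t+1})\,d_z^t .$$

Since $S''\ge1$, it follows that $U(\hat p^t)-U(\hat p^{t+1})\ge\frac12\sum_z\nu_z(d_z^t)^2$. In particular $0\le U(\hat p^t)\le\mathcal C$. Using (11) and $\nu_z=\mu_z(r^*+h_z)$, we obtain

$$\sum_t\sum_z\nu_z(d_z^t)^2\le2\,\mathcal C,\qquad\sum_z\nu_zV(\hat p_z^t)\le CB\le C\sqrt{\mathcal C}.\tag{13}$$

Suppose that $\sum_z\mu_zp_z^T\le p^*/2$. By Markov's inequality, the blocks with $\hat p_z^T\le3p^*/4$ have $\mu$-mass at least $1/3$. Their $\nu$-mass is then at least $r^*/3-B\ge c$. Since $V$ is bounded and Lipschitz on $[0,p^*]$,

$$c\le\sum_z\nu_z\int_{\hat p_z^T}^{p^*}V(p)\,dp\le C\sum_{t<T}\sum_z\nu_z\Big[\sqrt{V(\hat p_z^t)}\;d_z^t+(d_z^t)^2\Big].$$

By the Cauchy–Schwarz inequality and (13), the right-hand side is at most $C(T\mathcal C^{3/2})^{1/2}+C\,\mathcal C$. For small $\mathcal C$ this forces $T\ge c\,\mathcal C^{-3/2}$, which proves (c). ∎

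## VII. Conclusions

At the level of the state evolution, the free energy invested in the interface can be recovered by tapering the chain.

- For the C-W model, $L$ blocks suffice to bring both the average field and the free energy difference between the phases down to $e^{-c\sqrt L}$.
- For erasure codes with $k\ge3$ checks per bit and Poisson check degrees, the optimal cost with $L$ blocks is $L^{-2+o(1)}$. The optimal number of parallel iterations at cost $\Delta$ is $\Theta(\Delta^{-3/2})$. A single design attains both.
- In either model, improving on the order $1/L$ requires some blocks to lie on the wrong side of the transition.

We have not shown that the rate $e^{-c\sqrt L}$ is optimal, and a factor $\ln^3L$ separates our bounds on the cost of the code. The main open question concerns finite systems. Thin blocks fluctuate more, but they can also be driven harder at little cost, and it remains to be seen how much of the gain survives this competition.
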